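# Exact Visit Thresholds for Eigen-Adjusted Functional Principal Component Analysis with Covariate-Dependent Visit Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In eigen-adjusted functional principal component analysis, a covariate changes the eigenvalues of the covariance function and leaves its eigenfunctions fixed. If the covariate also affects when subjects are observed, pooling the raw covariances can be inconsistent. We determine how many visits per subject are then needed. We consider n subjects with m ≥ 2 noisy visits each and a p-dimensional covariate. The mean and the rank K ≥ 2 are known, the eigenvalues are separated, the eigenvalues and eigenfunctions are twice differentiable, and the visit density is unknown, positive and Lipschitz. The minimax L² risk for the eigenfunctions has three regimes. If m < max(K,3), it is at least of order $n^{-2(m+2)/p}$. If m = K ≥ 3, it is $O(n^{-1/5})$ for every p, but is polynomially larger than $n^{-2/5}$ for large p. If m ≥ K+1, it has the classical order $n^{-1/2}+(nm)^{-2/5}$ for every p. Thus exactly max(K,3) visits are needed to escape the curse of dimensionality, and exactly K+1 to attain the classical rate in all dimensions. The exact exponents in the first two regimes are left open.

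## 1 INTRODUCTION

Functional principal component analysis (FPCA) of longitudinal data usually begins by pooling products of measurements across subjects (Yao, Müller and Wang, 2005; Li and Hsing, 2010). When the visit times are independent of the curves, two visits per subject suffice to estimate a twice differentiable eigenfunction at the optimal rate $n^{-2/5}$ (Hall, Müller and Wang, 2006). Yan and Yao (2026) give minimax rates from sparse to dense designs, also under independence.

Jiang, Lila, Aston and Wang (2022), hereafter JLAW, extend the common principal components of Flury (1984) to functional data with a continuous covariate. In their eigen-adjusted model only the eigenvalues depend on the covariate, and the eigenfunctions are estimated from a pooled covariance. The covariate dimension enters their eigenfunction rates only through estimation of the mean. Their Assumption A.1, however, allows a general joint density for visit time and covariate. The covariate can then act as a confounder: subjects with large variances may be seen at different times from the others.

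Informative visits are commonly handled by inverse intensity weighting (Lin, Scharfstein and Rosenheck, 2004). The closest work for FPCA is Sang, Kong and Yang (2022), who obtain convergence rates under a proportional intensity model. Without such a model, the weights are nonparametric functions of the covariate. We ask whether common eigenfunctions can take the place of an intensity model. We know of no earlier minimax analysis of this question.

A parameter count suggests that few visits should suffice. The least squares step of JLAW relates the $m(m-1)/2$ products from a subject to only K eigenvalues, so about $\sqrt{2K}$ visits leave equations to spare. This count is wrong in the worst case. For known mean, known rank K ≥ 2 and the conditions of Appendix A, we prove the following orders for the minimax L² risk.

| Visits | Lower bound | Upper bound |
|---|---|---|
| $2\le m<\max(K,3)$ | $n^{-2(m+2)/p}$ | $n^{-(m-1)/(p+3)}+n^{-1/(m+2)}$ |
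| $m=K\ge3$ | $n^{-2/5+a}$ for large $p$, with $a=a(K)>0$ | $n^{-1/5}$ |
| $m\ge K+1$ | $n^{-1/2}+(nm)^{-2/5}$ | $n^{-1/2}+(nm)^{-2/5}$ |

The first two rows are the main contribution. The third uses a familiar idea: K subject-specific coefficients can be eliminated from K+1 observations, as in panel data (Chamberlain, 1992) and matrix completion (Pimentel-Alarcón, Boston and Nowak, 2016). Graham and Powell (2012) study a different irregularity in panels with as many periods as coefficients. Our lower bounds use mixtures of local perturbations, as in Robins et al. (2009), Shen et al. (2020) and Aronow and Lopatto (2026). The difficulty here is that, under each hypothesis, all conditional covariances must have the same eigenfunctions.

Section 2 describes the model, Section 3 gives the estimators and bounds, and Section 4 discusses their limits. The assumptions are in Appendix A and the proofs in Appendices B and C.

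## 2 EIGEN-ADJUSTED FPCA WITH COVARIATE-DEPENDENT VISITS

For independent, identically distributed subjects $i=1,\dots,n$, we observe $Z_i\in[0,1]^p$, times $T_{ij}\in[0,1]$, and

$$Y_{ij}=\sum_{k=1}^K A_{ik}\phi_k(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m.$$

The known mean has been subtracted, and the errors have unknown variance $\sigma^2$. Given $Z_i=z$, the times are independent draws from a density $g(\cdot\mid z)$. The scores are conditionally independent of the times, with covariance $\Lambda(z)=\operatorname{diag}\{\lambda_1(z),\dots,\lambda_K(z)\}$. The conditional covariance function is therefore

$$\Gamma(s,t,z)=\sum_{k=1}^K\lambda_k(z)\phi_k(s)\phi_k(t).$$

Write $\Phi=(\phi_1,\dots,\phi_K)$ and $\|\Psi-\Phi\|^2=\sum_k\|\psi_k-\phi_k\|_{L^2}^2$. Let $d(\Psi,\Phi)$ be the minimum of $\|\Psi-\Phi\|$ over sign changes of the $\psi_k$. We study

$$\mathcal R=\inf_{\hat\Phi}\ \sup\ \mathrm E\,d(\hat\Phi,\Phi),$$

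where the supremum is over all laws satisfying A.1–A.4 with a fixed constant $M\ge M_0(K)$. Throughout, $K\ge2$, $m\ge2$ and $n$ is sufficiently large. Unless stated otherwise, the positive constants $c,C$ may depend on $K,M,p$.

For a tuple of times $\tau=(t_j)$, let $f_\tau$ be the vector $(f(t_j))$ and $\Phi_\tau$ the matrix $(\phi_k(t_j))_{j,k}$. Euclidean and Frobenius norms are written $|\cdot|$.

### 2.1 The Pooled Covariance

The pooled covariance $\Gamma^*=\mathrm E\,\Gamma(\cdot,\cdot,Z)$ has eigenfunctions $\Phi$. A smoother of raw products instead estimates

$$\tilde\Gamma(s,t)=\frac{\mathrm E\{\Gamma(s,t,Z)g(s\mid Z)g(t\mid Z)\}}{\mathrm E\{g(s\mid Z)g(t\mid Z)\}}.$$

The difference matters even at rank one. Let $Z$ be uniform on $[0,1]$, $\phi_1=1$, $\lambda_1(z)=1+2z$ and $g(t\mid z)=1+(2z-1)(t-1/2)$. With $x=s-1/2$ and $y=t-1/2$,

$$\tilde\Gamma(s,t)=2+\frac{x+y}{3+xy}.$$

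This is strictly increasing in $t$, so $\phi_1$ is not an eigenfunction of $\tilde\Gamma$. Theorems 3.2 and 3.3 of JLAW thus need a further condition, such as independence of times and covariates. Their imaging application uses a common time grid and is unaffected.

## 3 ESTIMATION

### 3.1 Fewer than max(K,3) Visits

**Theorem 3.1.** *Assume A.1–A.4 and $2\le m<\max(K,3)$. Then*

$$c\,n^{-2(m+2)/p}\le\mathcal R\le C\{n^{-(m-1)/(p+3)}+n^{-1/(m+2)}\}.$$

**Remark 3.1.** For large $p$, the best exponent is of order $m/p$. At rank 15, the number of components retained by JLAW, seven visits give more products than eigenvalues. Yet fourteen visits do not remove the curse of dimensionality.

The lower bound rests on two eigenbases that cannot be told apart when any one coordinate is missing.

**Lemma 3.1.** *Let $D=\max(K,3)$ and $S_0=\operatorname{diag}(K,\dots,1)$. For all small $\gamma>0$, there are $D\times K$ matrices $U^0,U^1$ with orthonormal columns, and diagonal matrices $S_q^0,S_q^1$ for $q\le D$, with the following properties.*

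*(a) The first columns of $U^0$ and $U^1$ are at least $c\gamma$ apart, up to sign.*

*(b) $|S_q^\omega-S_0|\le C\gamma$ for all $q$ and $\omega\in\{0,1\}$.*

*(c) After row and column $q$ are deleted, $U^\omega S_q^\omega (U^\omega)^\top$ does not depend on $\omega$.*

### 3.2 Exactly K Visits

We first estimate the error variance, in a way that works for any $m\ge2$. Let $h=(nm)^{-1/5}$. Average $(Y_{i,2j-1}-Y_{i,2j})^2/2$ over the pairs with $|T_{i,2j-1}-T_{i,2j}|\le h$, and truncate at $M$. Call the result $\hat\sigma^2$, with $\hat\sigma^2=0$ if there are no such pairs.

A *candidate* is a pair $\vartheta=(\Psi,S_0)$, where $\Psi$ satisfies A.2 and $S_0=\operatorname{diag}(s_k)$ satisfies $s_1\le M$ and $s_k-s_{k+1}\ge1/M$, with $s_{K+1}=0$. For a small constant $\delta_0$ and $\tau\in[0,1]^K$, define

$$\mathcal C_\vartheta(\tau)=\{\Psi_\tau S\Psi_\tau^\top: S\text{ diagonal},\ |S-S_0|\le\delta_0\},$$

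$$\mathcal D(\vartheta,\vartheta')=\int\operatorname{dist}\{\mathcal C_\vartheta(\tau),\mathcal C_{\vartheta'}(\tau)\}\,d\tau.$$

The next lemma shows that the eigenfunctions are determined even when the eigenvalues vary slightly, and arbitrarily, from one tuple to another.

**Lemma 3.2.** *If $K\ge3$, there are $\delta_0,C>0$, depending only on $K,M$, such that any candidates $\vartheta=(\Phi,S_0)$ and $\vartheta'=(\Psi,S_0')$ satisfy $d(\Psi,\Phi)^2\le C\,\mathcal D(\vartheta,\vartheta')$.*

Our estimator compares candidates in pairs, using the subjects whose covariates lie in one small, fixed cube. It is specified in Appendix C.4.

**Theorem 3.2.** *Assume A.1–A.4 and $m=K\ge3$.*

*(a) For every $p$, $\mathcal R\le Cn^{-1/5}$.*

*(b) There are $a>0$ and $p_0$, depending only on $K$, such that $\mathcal R\ge cn^{-2/5+a}$ for all $p\ge p_0$.*

### 3.3 More than K Visits

Divide each subject's visits into $\lfloor m/(K+1)\rfloor$ disjoint blocks of size $K+1$. Write $(\tau,y)$ for the times and responses of a block, $(\tau',y')$ for its first $K$ entries, and $\mathbb P_n$ for the average over all blocks.

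Let $\mathcal F$ consist of the orthonormal $K$-tuples with $\sum_k\|\psi_k''\|^2\le KM^2$. Define the cofactor vector $c_\Psi$ by $c_\Psi^\top x=\det[\Psi_\tau,x]$. Let $\hat\Psi$ minimize

$$L_n(\Psi)=\mathbb P_n\{(c_\Psi^\top y)^2-\hat\sigma^2|c_\Psi|^2\}$$

over $\mathcal F$. This estimates the span of $\Phi$. To find the rotation within the span, put

$$B_n(\Psi)=\mathbb P_n\{\operatorname{adj}(\Psi_{\tau'})(y'y'^\top-\hat\sigma^2I)\operatorname{adj}(\Psi_{\tau'})^\top\},$$

where adj denotes the adjugate. Set $\hat\phi_k=\hat\Psi\hat v_k$, where $\hat v_k$ is the $k$th eigenvector of $B_n(\hat\Psi)$.

**Theorem 3.3.** *Assume A.1–A.4 and $m\ge K+1$. Then*

$$\mathcal R\asymp n^{-1/2}+(nm)^{-2/5},$$

*and $\hat\Phi$ attains this order. The constants depend only on $K,M$, so $m$ and $p$ may grow with $n$.*

**Corollary 3.1.** *Assume A.1–A.4, with $K,m\ge2$ fixed.*

*(a) There is an $a>0$ such that $\mathcal R=O(n^{-a})$ for every fixed $p$ if and only if $m\ge\max(K,3)$.*

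*(b) $\mathcal R=O(n^{-2/5})$ for every fixed $p$ if and only if $m\ge K+1$. Allowing logarithmic factors does not change this threshold.*

## 4 DISCUSSIONS

Common eigenfunctions protect against covariate-dependent visits once the number of visits reaches max(K,3). If the rank is unrestricted, no fixed number of visits gives an exponent free of $p$, even with a known mean.

The two thresholds are exact, but the exponents in Theorems 3.1 and 3.2 do not match. The lower bound of Theorem 3.1 exceeds the classical rate only when $p>5(m+2)$. In Theorem 3.2(b), our $p_0$ is very large and $a$ very small. Both constructions use uncorrelated, non-Gaussian scores, as JLAW permit, and the thresholds for Gaussian scores may differ. Finally, the estimators in Sections 3.2 and 3.3 show what is statistically attainable, and we make no claim that they can be computed efficiently.

## APPENDIX A: ASSUMPTIONS

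**A.1** The density of $Z$ and the conditional density $g(t\mid z)$ take values in $[1/M,M]$. Their first partial derivatives are bounded by $M$. Given $Z$, the visit times are independent with density $g(\cdot\mid Z)$.

**A.2** The $\phi_k$ are orthonormal in $L^2[0,1]$, and $\|\phi_k^{(j)}\|_\infty\le M$ for $j=0,1,2$.

**A.3** Given $Z$, the score vector $A$ is independent of the times, has mean zero and covariance $\Lambda(Z)$, and satisfies $\mathrm E(|A|^4\mid Z)\le M$. The $\lambda_k$ and their partial derivatives up to order two are bounded by $M$. Also $\lambda_k-\lambda_{k+1}\ge1/M$, where $\lambda_{K+1}=0$.

**A.4** The errors are i.i.d., independent of everything else, with mean zero and $\mathrm E\varepsilon^4\le M$.

The proofs use four standard facts.

**(F1) Andréief's identity.** For $f_i,f_i'\in L^2[0,1]$,

$$\int_{[0,1]^k}\det\{f_i(t_j)\}\det\{f'_i(t_j)\}\,d\tau=k!\det\{\langle f_i,f'_j\rangle\}.$$

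**(F2) Weyl and Davis–Kahan.** Suppose a nonnegative operator has rank $K$ and its first $K$ eigengaps are bounded below. A symmetric perturbation of Hilbert–Schmidt norm $x$ changes its first $K$ eigenvalues and, up to sign, its first $K$ eigenfunctions by at most $Cx$.

**(F3) Square roots** (Bhatia, 1997, Chapter X). For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|_{\rm op}^2\le\|A-B\|_{\rm op}$.

**(F4) Fano and Varshamov–Gilbert** (Tsybakov, 2009, Chapter 2). Consider laws indexed by $\{\pm1\}^J$, with $J$ large. Suppose each has Kullback–Leibler divergence at most $c_0J$ from one reference law, where $c_0$ is a small absolute constant. If the parameters of indices at Hamming distance $k$ are at least $\gamma\sqrt{k/J}$ apart, the maximal risk is at least $c\gamma$. The bound also holds for the average risk over a fixed subset of indices.

## APPENDIX B: PROOFS OF THE LOWER BOUNDS

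Here $Z$ is uniform, the errors are standard normal, and $S_0=\operatorname{diag}(s_k)=\operatorname{diag}(K,\dots,1)$. Let $E_{qq}$ be the diagonal matrix with a single one in position $q$.

### B.1 A Random Field

Put $\delta=n^{-2/p}/4$. Take a smooth $w\ge0$, supported in $(-1,1)^p$, with $\sum_{j\in\mathbb Z^p}w(\cdot-j)=1$. For independent $V_{q,j}$ uniform on $[-1,1]$, define

$$\xi_q(z)=\sum_jw(z/\delta-j)V_{q,j},\qquad q=1,\dots,D.$$

Write $\mathrm E_\xi$ for expectation over this field.

**Lemma B.1.** *Let $\mathcal L_z$ be a linear functional on polynomials of degree at most $m$ in $D$ variables. Suppose its values on monomials have $z$-derivatives of order $j$ bounded by $\ell\delta^{-j}$, for $j=0,1,2$. Then there is a function $\Delta(z)$ of $z$ and $\xi(z)$ such that*

$$\mathrm E_\xi\{\Delta(z)P(\xi(z))\}=\mathcal L_zP\quad(\deg P\le m),\qquad \|\Delta\|_{C^2}\le CD^m\ell\delta^{-2}.$$

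*The bound holds for every realization, and $C$ depends only on $m,p$.*

*Proof.* For fixed $z$, the $\xi_q(z)$ are i.i.d. and have a density. Their moments are smooth periodic functions of $z/\delta$, and hence so are the coefficients of their orthonormal polynomials. Let $\pi_\beta$, $|\beta|\le m$, be the products of these polynomials. There are at most $(D+1)^m$ products, each involving at most $m$ coordinates. The function $\Delta(z)=\sum_\beta\mathcal L_z(\pi_\beta)\pi_\beta(\xi(z))$ has both properties. ∎

Let $\mathcal E$ be the event that $\|Z_i-Z_j\|_\infty\ge2\delta$ for all $i\ne j$. Its complement has probability at most $\binom n2(4\delta)^p\le1/2$. Given covariates in $\mathcal E$, the vectors $\xi(Z_i)$ are independent.

In our constructions, the law of subject $i$ depends on the field only through $\xi(Z_i)$. On $\mathcal E$, the subjects therefore remain conditionally independent after the field is averaged out.

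### B.2 Proof of Lemma 3.1

For $K\ge3$, take $U^0=I-(2/K)\mathbf 1\mathbf 1^\top$ and $S_q^0=S_0+\gamma E_{qq}$. Define $U^1$ and $S_q^1=S^1$ by the spectral decomposition

$$U^1S^1(U^1)^\top=U^0S_0(U^0)^\top+4\gamma K^{-2}\mathbf 1\mathbf 1^\top.$$

Every entry of column $q$ of $U^0$, except the $q$th, equals $-2/K$. This gives (c). In the basis $U^0$, the right side is $S_0+4\gamma K^{-2}\mathbf 1\mathbf 1^\top$. Its eigenvalues satisfy (b). Its leading eigenvector has second coordinate $4\gamma K^{-2}+O(\gamma^2)$, which gives (a).

For $K=2$, put $\rho=(2-4x^2)^{1/2}$ and

$$a=\tfrac12(1+x,\,1-x,\,\rho)^\top,\quad b=\tfrac12(1-2x,\,1+2x,\,-\rho)^\top,\quad w(x)=\frac{(4-6x,\ 2+3x)}{2-x}.$$

The vectors $a,b$ are orthogonal, with norms $1+O(x^2)$. Consider $4(w_1aa^\top+w_2bb^\top)$. Deleting coordinate 2 with weights $w(x)$, or coordinate 1 with weights $w(-x)$, gives the first matrix below. Deleting coordinate 3 with weights $(2,1)$ gives the second:

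$$\begin{pmatrix}3-6x^2&\rho\\ \rho&3\rho^2\end{pmatrix},\qquad \begin{pmatrix}3+6x^2&3-6x^2\\3-6x^2&3+6x^2\end{pmatrix}.$$

Both are even in $x$. Take $x=\pm\gamma$, normalize $a,b$, and absorb their squared norms into the weights. ∎

### B.3 The Lower Bound in Theorem 3.1

*Visits.* Let $D=\max(K,3)>m$, and fix disjoint closed intervals $I_1,\dots,I_D\subset(0,1)$. Choose smooth functions $e_q$ of unit norm supported in $I_q$. Choose smooth $b_q$ of integral zero, equal to one on $I_q$ and zero on the other intervals. Under hypothesis $\omega\in\{0,1\}$, set

$$\Phi^\omega=(e_1,\dots,e_D)U^\omega,\qquad g(t\mid z)=1+\eta\sum_q\xi_q(z)b_q(t),\qquad\eta=c\delta.$$

The density equals $x_q=1+\eta\xi_q$ on $I_q$. Since $m<D$, every monomial $x^\beta$ of degree at most $m$ omits some variable. Define $\mathcal L_{q,z}(x^\beta)=\mathrm E_\xi x^\beta$ if $q$ is the first omitted variable, and zero otherwise. Then

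$$\sum_q\mathcal L_{q,z}=\mathrm E_\xi,\qquad\mathcal L_{q,z}(x_qP)=0\quad(\deg P\le m-1).\tag{B.1}$$

Lemma B.1, with $\ell=C\eta^{-m}$, gives corresponding functions $\Delta_q$.

*Scores.* Let $V$ have density proportional to $(1+|v|^2/3)^{-(K+5)/2}$ on $\mathbb R^K$. It is spherical, with identity covariance and finite fourth moment. Let $f_S$ be the density of $S^{1/2}V$. The derivatives of $\log f_S(v)$ in $S$ are bounded uniformly in $v$ near $S_0$, so $|f_S/f_{S_0}-1|\le C|S-S_0|$. Give the scores the conditional density

$$f_{S_0}+\sum_q\Delta_q(z)(f_{S_q^\omega}-f_{S_0}),$$

taking $\gamma=c\eta^m\delta^2$ in Lemma 3.1. For small $c$, this density lies between $f_{S_0}/2$ and $3f_{S_0}/2$. Its mean is zero. Its covariance $S_0+\sum_q\Delta_q(z)(S_q^\omega-S_0)$ is diagonal and as close to $S_0$ in $C^2$ as we wish. Thus A.1–A.4 hold for every realization of the field.

*Matching.* Fix $z$ and average over the field. By the first identity in (B.1), the law of $(\tau,Y)$ is

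$$\sum_q\mathcal L_{q,z}\Big\{\prod_{j=1}^mg(t_j\mid z)\Big\}\,P^\omega_{q,\tau}(dy)\,d\tau,$$

where $P^\omega_{q,\tau}$ is the law of $\Phi^\omega_\tau(S_q^\omega)^{1/2}V+\varepsilon$.

If $\tau$ meets $I_q$, the product is divisible by $x_q$, so the $q$th term vanishes. Otherwise, Lemma 3.1(c) shows that $\Phi^\omega_\tau S_q^\omega(\Phi^\omega_\tau)^\top$ does not depend on $\omega$. By spherical symmetry, neither does $P^\omega_{q,\tau}$.

The two mixture laws of the whole sample therefore coincide on $\mathcal E$. Hence

$$\mathcal R\ge\tfrac14d(\Phi^0,\Phi^1)\ge c\gamma\ge c'n^{-2(m+2)/p}.\qquad∎$$

### B.4 The Lower Bound in Theorem 3.3

Now let $I_0,\dots,I_K$ partition $[0,1]$ into equal intervals. For $k\ge1$, let $e_k$ be smooth, of unit norm, and supported in $I_k$. Fix a smooth nonzero $\psi$, supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Given $J\asymp1/h$ disjoint intervals $(x_j,x_j+h)\subset I_0$, put

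$$u(t)=\sum_{j\le J}\pm\psi\{(t-x_j)/h\},\qquad\phi_1^u=(1-h^4\|u\|^2)^{1/2}\phi_1+h^2u.\tag{B.2}$$

Take $\phi_k=e_k$, uniform visits and $N(0,S_0)$ scores, and replace $\phi_1$ by $\phi_1^u$. Even if the scores are revealed, the divergence from the model with $u=0$ is at most $Cnmh^4$. With $h=c(nm)^{-1/5}$, (F4) gives $\mathcal R\ge c(nm)^{-2/5}$.

Next, rotate $e_1,e_2$ through an angle $cn^{-1/2}$. The divergence is at most $Cc^2$, even if the complete curves are revealed. The two-point bound gives $\mathcal R\ge c'n^{-1/2}$. ∎

### B.5 Proof of Theorem 3.2(b)

Appending independent uniform covariates shows that $\mathcal R$ is nondecreasing in $p$. It is therefore enough to treat one dimension $p_0$, fixed in Step 3. Choose a multiple $R\asymp1/\delta$ of $K+1$, and put

$$N=R^{K^2},\qquad\kappa=(NR)^{-4},\qquad h=c(R/n)^{1/5}.$$

The choice of $p_0$ will ensure $h\le\kappa$. We reduce the information about the perturbation (B.2) by a factor $R$.

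*Step 1: eigenfunctions.* Use $I_k$ and $e_k$ from B.4. Partition $[0,1]$ into $R$ equal cells. The *core* of a cell is obtained by removing length $\sqrt\kappa$ at each end. Let $0\le\chi_r\le1$ be smooth, supported in cell $r$, equal to one on its core, and such that $\|\chi_r^{(j)}\|_\infty\le C\kappa^{-j/2}$ for $j\le2$. For $2\le l\le K$, define

$$v_l=\sum_{\text{cells }r\subset I_0}(r/R)^l\chi_r,\qquad f_l=e_1+\kappa v_l,\qquad\Omega f=\sum_{l=2}^K\{\langle e_l,f\rangle f_l-\langle f_l,f\rangle e_l\}.$$

The operator $\Omega$ is skew-symmetric and bounded from $L^2$ to $C^2$, uniformly in $R$. Hence the functions $\phi_k=\exp(\kappa^2\Omega)e_k$ are orthonormal, and in $C^2$,

$$\phi_1=e_1+O(\kappa^2),\qquad\phi_l=e_l+\kappa^2f_l+O(\kappa^4).$$

Place the bumps of (B.2) inside the cores in $I_0$. Each $v_l$ is constant on each core, so $u$ is orthogonal to every $\phi_k$. Thus $\Phi^u=(\phi_1^u,\phi_2,\dots,\phi_K)$ satisfies A.2.

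Write $[x]=e_{1,\tau}x^\top+xe_{1,\tau}^\top$ and $B_l=\kappa^{-5}E_{ll}-\kappa^{-1}E_{11}$. If $\tau$ misses $I_l$, the expansions above give

$$\Phi^u_\tau B_l(\Phi^u_\tau)^\top=[v_{l,\tau}]+O(\kappa).\tag{B.3}$$

*Step 2: interpolation.* Call a pattern of cells $\mathbf r=(r_1,\dots,r_K)$ *good* if it meets $I_1$ and its cells in $I_0$ are distinct. If a good pattern has $j$ cells in $I_0$, it misses at least $j$ of $I_2,\dots,I_K$. Select the first $j$ missed indices $l$.

Consider the $j\times j$ matrix $\{(r_i/R)^l\}$, with $r_i$ ranging over the cells in $I_0$. It is invertible, because a nonzero polynomial with at most $j$ terms has fewer than $j$ positive roots. Since $\det(r_i^l)$ is an integer, the entries $a_{li}(\mathbf r)$ of the inverse are $O(N)$. Set $a_{li}(\mathbf r)=0$ for all other indices and patterns, and define

$$c_l(\tau)=\sum_{\mathbf r}\sum_i a_{li}(\mathbf r)\,u(t_i)\prod_{k=1}^K\chi_{r_k}(t_k).$$

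This function is symmetric, is $O(N)$, and vanishes when $\tau$ meets $I_l$. If $\tau$ has a good pattern and all its points lie in cores, then

$$\sum_lc_l(\tau)v_{l,\tau}=u_\tau.\tag{B.4}$$

*Step 3: visits and scores.* List the functions $\chi_r-\int\chi_r$ and $u\chi_r$ as $b_1,\dots,b_D$, where $D\le2R$. All have integral zero. Put $\eta_q=\kappa$ for the first kind and $\eta_q=h/R$ for the second. Then

$$g_u(t\mid z)=1+\sum_q\eta_q\xi_q(z)b_q(t)$$

satisfies A.1.

Set $b_0=\eta_0=\xi_0=1$. We can write $c_l(\tau)=\sum_{\mathbf q}c_{l,\mathbf q}\prod_jb_{q_j}(t_j)$, with symmetric coefficients of size $O(NR^K)$. Each product that occurs contains exactly one function of the second kind. The functional that sends $\prod_j\xi_{q_j}$ to $c_{l,\mathbf q}/\prod_j\eta_{q_j}$ sends $\prod_jg_u(t_j\mid z)$ to $c_l(\tau)$. Lemma B.1 therefore gives $\Delta_1,\dots,\Delta_K$ with

$$\operatorname{diag}_k\Big[\mathrm E_\xi\Big\{\Delta_k(z)\prod_jg_u(t_j\mid z)\Big\}\Big]=-s_1h^2\sum_lc_l(\tau)B_l,\tag{B.5}$$

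$$\|\Delta_k\|_{C^2}\le CR^K\cdot h^2\kappa^{-5}\cdot NR^K\cdot(R/h)\kappa^{1-K}\cdot R^2=ChR^\nu.$$

Here $\nu\ge4K^2+4$ depends only on $K$. Take $p_0=20(\nu+1)$. Then $hR^\nu=O(n^{-1/10})$, and in particular $h\le\kappa$.

Let $f$ be the $N(0,S_0)$ density, and $H_k(a)=\partial\log f/\partial s_k=(a_k^2-s_k)/(2s_k^2)$. Let $\tilde H_k$ be $H_k1\{|a_k|\le\log n\}$ minus its mean under $f$. Give the scores the conditional density $f\{1+\sum_k\Delta_k(z)\tilde H_k\}$.

This density lies between $f/2$ and $3f/2$ and is even in each coordinate. Its covariance is diagonal and tends to $S_0$ in $C^2$. Thus A.3 holds.

*Step 4: divergence.* Fix $z$. Let $\varphi_\Sigma$ be the $N(0,\Sigma+I)$ density, and $\dot\varphi_\Sigma(F)$ its derivative in the direction $F$. Put $\Sigma_u=\Phi^u_\tau S_0(\Phi^u_\tau)^\top$ and $\bar g_u=\mathrm E_\xi\prod_jg_u(t_j\mid z)$. We use the reference density $\bar g_0\varphi_{\Sigma_0}$, corresponding to $u=0$.

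With $H_k$ in place of $\tilde H_k$, the averaged density of $(\tau,Y)$ is exactly

$$\bar g_u\varphi_{\Sigma_u}+\dot\varphi_{\Sigma_u}(F_u),\qquad F_u=-s_1h^2\sum_lc_l(\tau)\Phi_\tau^uB_l(\Phi_\tau^u)^\top,\tag{B.6}$$

by (B.5). Since the field coordinates are independent and centered, $\bar g_u-\bar g_0=O(h^2/R^2)$. Also $\bar g_0=1+O(\kappa)$ and $\Sigma_u-\Sigma_0=s_1h^2[u_\tau]+O(h^2\kappa)$.

The map $\Sigma\mapsto\varphi_\Sigma$ has two bounded derivatives near $\Sigma_0$ in the norm of $L^2(1/\varphi_{\Sigma_0})$, uniformly in $\tau$. By (B.3), $|F_u|\le Ch^2N$, and (B.6) differs from the reference in this norm by at most

$$Ch^2\Big\{\Big|\Big[u_\tau-\sum_lc_l(\tau)v_{l,\tau}\Big]\Big|+N\kappa+Nh^2+R^{-2}\Big\}.$$

The last three terms in braces are $O(1/R)$. For the first term there are three cases.

- It vanishes if $\tau$ misses $I_1$ or if (B.4) applies.
- It is $O(1)$ if a cell of $I_0$ is repeated. Such tuples have measure $O(1/R)$.
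- It is $O(N)$ if a point lies outside the cores. Such tuples have measure $O(R\sqrt\kappa)=O\{1/(N^2R)\}$.

Squaring and integrating gives a chi-squared bound of $Ch^4/R$.

It remains to restore $\tilde H_k$. The norm $\|\tilde H_k-H_k\|_{L^4(f)}$ is smaller than any power of $1/n$. The replacement adds bounded multiples of $\varphi_{\Sigma_u}\mathrm E(\tilde H_k-H_k\mid Y)$, with the expectation taken under Gaussian scores. By the Jensen and Cauchy–Schwarz inequalities, these terms are negligible in the same norm.

Given covariates in $\mathcal E$, the divergence of the sample is thus at most $Cnh^4/R=Cc^5/h$. Applying (F4) conditionally gives

$$\mathcal R\ge c'h^2\asymp n^{-2/5+4/(5p_0)}.\qquad∎$$

## APPENDIX C: PROOFS OF THE UPPER BOUNDS

### C.1 The Upper Bound in Theorem 3.1

Use the first visits of half the subjects to form a conditional histogram $\hat g$, with side length $b\asymp n^{-1/(p+3)}$, truncated to $[1/M,M]$. Its bias is $O(b)$, and each bin has expected count of order $b^{-2}$. Bernstein's inequality gives $\sup_{t,z}\mathrm E|\hat g-g|^{m-1}\le Cb^{m-1}$.

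Let $P_{s,t,z}(x,y)$ be the Taylor polynomial of total degree $m-2$ of $1/(xy)$ at $\{\hat g(s\mid z),\hat g(t\mid z)\}$. Partition $[0,1]$ into intervals of length $h\asymp n^{-1/(m+2)}$. Let $k_s$ be $1/h$ times the indicator of the interval containing $s$.

For each remaining subject, replace every monomial $x^jy^l$ of $P_{s,t,Z}$ by a product of $j$ factors $k_s$ and $l$ factors $k_t$, evaluated at distinct visits among $T_3,\dots,T_m$. Multiply by $Y_1Y_2k_s(T_1)k_t(T_2)$.

The result has second moment $O(h^{-m})$. Given $\hat g$ and $Z$, its mean is

$$\Gamma(s,t,Z)\,g(s\mid Z)g(t\mid Z)\,P_{s,t,Z}\{g(s\mid Z),g(t\mid Z)\}+O(h).$$

By Taylor's theorem, the symmetrized average over subjects estimates $\Gamma^*$ with expected $L^2$ error $O\{b^{m-1}+h+(nh^m)^{-1/2}\}$. Apply (F2). ∎

### C.2 The Error Variance

For $m\ge2$,

$$\mathrm E|\hat\sigma^2-\sigma^2|\le C(nm)^{-2/5}.\tag{C.1}$$

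To see this, condition on the covariates and times, and let $N$ be the number of retained pairs. Each retained difference is $x+e$, where $x$ comes from the curve and $e$ from the errors. We have $\mathrm Ex^2\le Ch^2$. The terms $e^2/2-\sigma^2+ex$ are centered, uncorrelated and of bounded variance. The conditional expected error is therefore $O(N^{-1/2}+h^2)$.

Given the covariates, $N$ is a sum of independent Bernoulli variables with total mean at least $cnmh$. It falls below half its mean with probability $O\{1/(nmh)\}$. This proves (C.1).

### C.3 Proof of Lemma 3.2

Take $\delta_0\le1/(2M)$. We may assume $\mathcal D\le\delta_0$, since $d$ is bounded. For each $\tau$, let $\Phi_\tau S\Phi_\tau^\top$ and $\Psi_\tau S'\Psi_\tau^\top$ be nearest points of the two sets, at distance $e(\tau)$.

*Step 1: localization.* Integrating the $(1,2)$ entry shows that the kernels $\Phi S_0\Phi^\top$ and $\Psi S_0'\Psi^\top$ are within $C\delta_0$ in $L^1$. They are bounded, so they are within $C\sqrt{\delta_0}$ in $L^2$. By (F2), after sign changes,

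$$\gamma:=\|\Psi-\Phi\|\le\zeta,\qquad|S_0-S_0'|\le\zeta,\qquad\zeta=C\sqrt{\delta_0}.$$

Polar decomposition and (F3) give an orthogonal matrix $O_\tau$ such that $\Psi_\tau=\Phi_\tau S^{1/2}O_\tau S'^{-1/2}+O(\sqrt{e(\tau)})$. Hence

$$G(\tau):=S_0^{-1/2}\operatorname{adj}(\Phi_\tau)(\Psi_\tau-\Phi_\tau)S_0^{1/2}=\det(\Phi_\tau)H+O(\sqrt{e(\tau)}),\tag{C.2}$$

where $H=D_1O_\tau D_2-I$, and $D_1,D_2$ are diagonal and within $C\zeta$ of $I$.

*Step 2: a pointwise inequality.* Define the quadratic form

$$Q(H)=\frac14\sum_{i\ne j}s_is_j(H_{ij}+H_{ji})^2-\frac{K-1}{K}\Big(\sum_is_iH_{ii}\Big)^2.$$

The matrix $P=I-(O_\tau+O_\tau^\top)/2$ is positive semidefinite, so $P_{ij}^2\le P_{ii}P_{jj}$. Therefore

$$Q(O_\tau-I)\le\frac1K\Big(\sum_is_iP_{ii}\Big)^2-\sum_i(s_iP_{ii})^2\le0.$$

If $|H|\ge\sqrt\zeta$, then $|H-(O_\tau-I)|\le C\zeta$ gives $Q(H)\le C\sqrt\zeta|H|^2$.

If $|H|<\sqrt\zeta$, use the identity $(I+H)D_2^{-2}(I+H)^\top=D_1^2$. Its off-diagonal entries give $|H_{ij}+H_{ji}|\le C(\zeta+|H|)|H|$, and the same bound follows.

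By (C.2), in both cases,

$$Q(G)\le C\sqrt\zeta|G|^2+C|G|\sqrt{e(\tau)}+Ce(\tau).\tag{C.3}$$

*Step 3: integration.* Put $w_j=\psi_j-\phi_j$ and $\beta_{ij}=\langle\phi_i,w_j\rangle$. Let $w_j^\perp$ be the component of $w_j$ orthogonal to the span of $\Phi$. By Cramer's rule, $G_{ij}=(s_j/s_i)^{1/2}W_{ij}$, where $W_{ij}$ is the determinant of $\Phi_\tau$ with column $i$ replaced by $w_{j,\tau}$. By (F1),

$$\frac1{K!}\int W_{ij}W_{kl}\,d\tau=\beta_{ij}\beta_{kl}+1\{i=k\}\langle w_j^\perp,w_l^\perp\rangle.$$

This is the identity behind the variance formula of Ermakov and Zolotukhin (1960). It gives $\int|G|^2\le C\gamma^2$ and

$$\frac1{K!}\int Q(G)\,d\tau=\frac14\sum_{i\ne j}(s_j\beta_{ij}+s_i\beta_{ji})^2+\frac{(K-1)(K-2)}{2K}\sum_js_j^2\|w_j^\perp\|^2-\frac{K-1}K\Big(\sum_is_i\beta_{ii}\Big)^2.$$

The middle coefficient is positive because $K\ge3$. Orthonormality gives $\beta_{ij}+\beta_{ji}=-\langle w_i,w_j\rangle=O(\gamma^2)$, including when $i=j$. Also $\gamma^2=\sum_{i,j}\beta_{ij}^2+\sum_j\|w_j^\perp\|^2$. Since the $s_j$ are separated, the right side is at least $c\gamma^2-C\gamma^3$.

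Integrating (C.3) now yields

$$c\gamma^2\le C(\sqrt\zeta+\gamma)\gamma^2+C\gamma\sqrt{\mathcal D}+C\mathcal D.$$

For small $\delta_0$, this implies $\gamma^2\le C\mathcal D$. ∎

### C.4 Proof of Theorem 3.2(a)

We use estimation by pairwise tests, in the tradition of Le Cam and Birgé (see Birgé, 2006). Fix a cube $\mathcal Z$ so small that A.3 forces $\Lambda$ to vary by at most $\delta_0/2$ on it. Then $\mathrm P(Z\in\mathcal Z)\ge c$.

Let $\rho=n^{-2/5}$. Form a finite set $\mathcal N$ of candidates from a uniform $\rho$-net for $\Psi$ and a $\delta_0/2$-net for $S_0$. The metric entropy of a $C^2$ ball on an interval gives $\log|\mathcal N|\le C\rho^{-1/2}=Cn^{1/5}$.

For $\vartheta,\vartheta'\in\mathcal N$, consider the hyperplane that perpendicularly bisects a shortest segment between the convex sets $\mathcal C_\vartheta(\tau)$ and $\mathcal C_{\vartheta'}(\tau)$. Let $\ell_\tau$ be the signed distance to it, positive on the first set. Put $\ell_\tau=0$ if the sets meet. Define

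$$t(\vartheta,\vartheta')=\mathrm E\{1(Z\in\mathcal Z)\,\ell_T(YY^\top-\sigma^2I)\}.$$

Estimate this by the median $\hat t$ of $k$ group means, with $k$ odd and $\hat\sigma^2$ in place of $\sigma^2$. Note that $\hat t(\vartheta',\vartheta)=-\hat t(\vartheta,\vartheta')$. Let $\hat\vartheta$ maximize $\min_{\vartheta'}\hat t(\vartheta,\vartheta')$, and use its eigenfunctions as the estimate.

For i.i.d. variables of bounded variance, a median of $k$ means has error at most $C\sqrt{k/n}$ with probability at least $1-e^{-k/8}$ (Lugosi and Mendelson, 2019). Take $k$ to be a large multiple of $n^{1/5}$. Since $\ell_\tau$ is 1-Lipschitz, with probability at least $1-1/n$ all errors $|\hat t-t|$ are at most $Cx$, where $x=\rho+|\hat\sigma^2-\sigma^2|$.

Let $\vartheta^*\in\mathcal N$ approximate the truth on $\mathcal Z$. For $Z\in\mathcal Z$, the matrix $\mathrm E(YY^\top-\sigma^2I\mid T,Z)$ is within $C\rho$ of $\mathcal C_{\vartheta^*}(T)$. Since $\ell_\tau$ is affine and $g\ge1/M$, on the event above,

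$$\hat t(\vartheta^*,\vartheta')\ge c\,\mathcal D(\vartheta^*,\vartheta')-Cx\qquad\text{for all }\vartheta'.$$

The definition of $\hat\vartheta$ then gives $\hat t(\hat\vartheta,\vartheta^*)\ge-Cx$. By antisymmetry, $\mathcal D(\vartheta^*,\hat\vartheta)\le Cx$. Lemma 3.2 and (C.1) bound the risk by $C(\mathrm E\sqrt x+\rho+1/n)\le Cn^{-1/5}$. ∎

### C.5 The Upper Bound in Theorem 3.3

Put $h=(nm)^{-1/5}$ and $\rho=n^{-1/2}+h^2$. Constants here and in (C.1) depend only on $K,M$.

**Lemma C.1.** *Let $F_n(\Psi)=\mathbb P_n\{\chi\prod_{l=1}^k\psi_{a_l}(t_{j_l})\}$, where $k\le2K$ and $\chi$ is one or a product of two responses in the block. Let $F=\mathrm EF_n$. There is a random variable $\Xi$ with $\mathrm E\Xi^2\le C\rho^2$ such that, for all $\Psi\in\mathcal F$,*

$$|(F_n-F)(\Psi)-(F_n-F)(\Phi)|\le\Xi(\|\Psi-\Phi\|+h^2),\qquad|F(\Psi)-F(\Phi)|\le C\|\Psi-\Phi\|.$$

*Proof.* Let $\mathcal H_h$ be the Sobolev space with squared norm $\|f\|^2+h^2\|f'\|^2$. The evaluation functional $\delta_t$ has squared dual norm at most $2/h$. The class $\mathcal F$ is bounded in $\mathcal H_1$, and Sobolev interpolation gives $\|\psi_a-\phi_a\|_{\mathcal H_h}\le C(\|\Psi-\Phi\|+h^2)$.

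Telescoping writes the difference of products as $k$ terms, each with one factor $\psi_a-\phi_a$. This proves the second inequality. For the first, it suffices by symmetry to bound the centered average of

$$U=\chi\,\delta_{t_{j_1}}\otimes\cdots\otimes\delta_{t_{j_k}}\in\mathcal H_h^*\otimes(\mathcal H_1^*)^{\otimes(k-1)}.$$

The fourth-moment conditions give $\mathrm E\|U\|^2\le C/h$. Conditioning on $t_{j_1}=t$ gives $\mathrm E(U\mid Z,A)=\int\delta_t\otimes v(t)\,dt$, where $\|v(t)\|\le C(1+|A|^2)$.

For scalar $f$, we have $\|\int f(t)\delta_t\,dt\|_{\mathcal H_h^*}\le\|f\|$. Applying this to the coordinates of $v$ in an orthonormal basis gives $\mathrm E\|\mathrm E(U\mid Z,A)\|^2\le C$. The blocks of a subject are independent given $(Z,A)$, so

$$\mathrm E\|\mathbb P_nU-\mathrm EU\|^2\le C\{n^{-1}+(nmh)^{-1}\}\le C\rho^2.\qquad∎$$

Both $L_n$ and the entries of $B_n$ are finite linear combinations of such statistics, with bounded coefficients. Let $\Xi$ now be the sum of the corresponding variables, and $\Xi'=\Xi+|\hat\sigma^2-\sigma^2|$.

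The estimator is unchanged if $\hat\Psi$ is multiplied by an orthogonal matrix. We may therefore choose that matrix to minimize $x=\|\hat\Psi-\Phi\|$. In terms of the principal angles $\theta_k$,

$$x^2=2\sum_k(1-\cos\theta_k)\le2\sum_k\operatorname{dist}^2(\phi_k,\operatorname{span}\hat\Psi).$$

With the true $\sigma^2$, the expectation of $L_n(\Psi)$ is

$$\mathrm E\sum_k\lambda_k(Z)\det[\Psi_\tau,\phi_{k,\tau}]^2\ge c\sum_k\operatorname{dist}^2(\phi_k,\operatorname{span}\Psi),$$

by (F1), and it vanishes at $\Phi$. Since $L_n(\hat\Psi)\le L_n(\Phi)$, Lemma C.1 gives $x^2\le C\Xi'(x+h^2)$. Hence $x\le C(\Xi'+h^2)$, and $\mathrm Ex\le C\rho$ by (C.1).

With the true $\sigma^2$, the expectation of $B_n(\Phi)$ is

$$B=\mathrm E\{\det(\Phi_{\tau'})^2\Lambda(Z)\}.$$

This matrix is diagonal, and its gaps are bounded below by A.1, A.3 and (F1). Independence of subjects and (C.1) give $\mathrm E|B_n(\Phi)-B|\le C\rho$. Lemma C.1 gives $|B_n(\hat\Psi)-B_n(\Phi)|\le C(x+\Xi)$. By (F2), $\mathrm E\,d(\hat\Phi,\Phi)\le C\rho$. ∎

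## REFERENCES

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60.

Ermakov, S. M. and V. G. Zolotukhin (1960). Polynomial approximations and the Monte-Carlo method. *Theory Probab. Appl.* 5.

Flury, B. N. (1984). Common principal components in k groups. *J. Amer. Statist. Assoc.* 79.

Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80.

Hall, P., H.-G. Müller and J.-L. Wang (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* 34.

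Jiang, C.-R., E. Lila, J. A. D. Aston and J.-L. Wang (2022). Eigen-adjusted functional principal component analysis. arXiv:2204.05622.

Li, Y. and T. Hsing (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.* 38.

Lin, H., D. O. Scharfstein and R. A. Rosenheck (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *J. R. Stat. Soc. B* 66.

Lugosi, G. and S. Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19.

Pimentel-Alarcón, D. L., N. Boston and R. D. Nowak (2016). A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.* 10.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

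Sang, P., D. Kong and S. Yang (2022). Functional principal component analysis with informative observation times. arXiv:2203.14760.

Shen, Y., C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yan, S. and F. Yao (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., H.-G. Müller and J.-L. Wang (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100.
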